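# The Cost of Locating Convex Objects via Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reichlin et al. proposed to recover the location of an object from observations of arbitrary nature, using only the agent's actions and the fact that contact displaces the object. Their guarantee concerns an ideal learner. We ask how many actions are needed to recover a single location with root-mean-square error $\varepsilon$. The object is convex, with known shape and orientation. We take the worst case over injective emission maps and over dynamics that do not return the object to its initial position. In dimensions $n=2,3$ we prove that the answer is $\Theta(\varepsilon^{1-n}/h(\varepsilon))$ for every shape, where $h(\varepsilon)$ is the largest height of a cap of diameter at most $\varepsilon$. The lower bound holds in all dimensions. In every dimension $n\ge2$, a polytope costs $\Theta(\varepsilon^{-n})$, a ball costs $\Theta(\varepsilon^{-(n+1)})$, and all intermediate exponents occur. The ball is a hardest shape for $n\le 3$ but not for $n\ge5$, where the worst exponent lies between $2n-\sqrt{8n}$ and $2n-2$.

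## 1 Introduction

An agent that cannot interpret its observations can still find out where an object is by touching it. Reichlin, Marchetti, Yin, Varava and Kragic [12] built a representation learning framework on this idea. The framework is notable for its generality: observations are an arbitrary injective function of the state, and the object may react to contact in an arbitrary way. Its theoretical guarantee concerns a point object and a learner that satisfies certain conditions on all transitions. Objects with volume are handled empirically.

This leaves open how efficient a learner can be at the same level of generality. The difficulty is that contact destroys the quantity being measured. The agent may miss the object many times, but after the first hit the object is elsewhere. Hence $N$ actions give only $N+1$ informative outcomes, and accuracy $\varepsilon$ in $\mathbb R^n$ requires at least order $\varepsilon^{-n}$ actions. A search along a grid might be expected to attain this volume bound.

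We show that the volume bound is in general unattainable, and that the true cost depends on the sharpness of the object. A first contact with the corner of a square can confine its location to an $\varepsilon\times\varepsilon$ cell. For a disk, the corresponding cell is an $\varepsilon\times\varepsilon^2$ sliver. The main work is to prove that no arrangement of earlier misses can make the typical cell thicker. Our contributions, in the worst-case setting of Section 3, are:

- A lower bound on the number of actions, for every convex shape and every dimension $n\ge2$. It applies to randomized learners, even with a contact sensor and any finite independent training set.
- A learner that matches the bound for every convex shape in dimensions two and three, and for polytopes and $\ell_p$ balls, $1\le p\le2$, in all these dimensions and above.
- Examples in dimensions $n\ge5$ that are harder than the ball. They show that the worst exponent is asymptotically twice that of the volume bound.

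## 2 Related Work

**Representations from Interaction.** Equivariance to known actions recovers the geometry of the agent's state [10], and [12] extends this approach to an external object. Quantitative identifiability bounds for action-conditioned latent prediction appear in [14], under spectral and excitation conditions. These works do not bound the number of actions needed to locate an object by contact. From [12] we take the setting, the evaluation metric, the dynamics used in our lower bound, and the idea of detecting contact by walking around a loop.

**Geometric Search.** Classical probing reconstructs a stationary shape from reported contact points [2], and touch-based localization uses the time of contact along a trajectory [5]. Mussmann and Liang [11] locate a point by membership queries to translates of a fixed set, with no limit on positive answers. Limiting those answers gives a geometric form of the egg-dropping puzzle. The closest result we know is by Gila et al. [4]: with one positive answer, $O(\varepsilon^{-2})$ disk queries of *freely chosen radius* locate a point in the plane. In our problem the radius is that of the object, and we prove that the cost rises to $\Theta(\varepsilon^{-3})$. We know of no earlier lower bound for this problem beyond the volume bound.

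**Convex Geometry.** We use Macbeath regions [9]. Their intersection property and their relation to caps are classical [3, 1], and we include short proofs of the versions we need. The dilation map in Lemma 3 is in the spirit of Kneser's inequality for parallel sets [7]. The new ingredient is that, in any ordered family of translates of a convex body, most points have a scaled Macbeath region that avoids all earlier translates.

## 3 Formalism and Assumptions

Let $n\ge2$. We write $B$ for the closed Euclidean unit ball and $B(z,\rho)=z+\rho B$. A state is a pair $(x,y)$. The agent's position $x$ lies in $\mathcal S_{\rm int}=\mathbb R^n$, and the object's position $y$ lies in $\mathcal S_{\rm ext}=D=[0,1)^n$. An action $a\in\mathbb R^n$ moves the agent along the segment $[x,x+a]$.

The agent and the object occupy $x+K_{\rm int}$ and $y+K_{\rm ext}$, where both sets are compact and convex. They touch exactly when $y\in x+K$, with $K=K_{\rm int}-K_{\rm ext}$. We call $K$ the *shape*. For a point agent it is the reflected body of the object.

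**Assumption 1** (Known Shape). *The shape $K$ is fixed and known, and $rB\subseteq K\subseteq B$ for some $r>0$.*

**Assumption 2** (Contact Displaces the Object). *The object stays in place unless $y\in[x,x+a]+K$. In that case it moves within $D$ by an unknown, possibly stochastic, rule. After the first contact, it almost surely never occupies exactly its initial position again.*

For example, the Sprites dynamics of [12] sends the object to a fresh uniform position at every contact.

**Assumption 3** (Arbitrary Observations). *The agent observes $\omega(x,y)$, where the emission map $\omega:\mathbb R^n\times D\to\mathbb R^d$ is measurable, injective and otherwise unknown. Here $d\ge2n$ is fixed.*

The agent starts at the known position $x_0=10n\,e_1$, away from the object. The initial position $y$ of the object is uniform in $D$. A *learner* chooses $N$ actions adaptively, possibly at random. It sees the initial observation and the observation after each action, and then outputs an estimate $z$ of $y$. In other words, it has to evaluate the desired representation at the initial observation. Since $x_0$ is known, the evaluation metric of [12] becomes
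$$\mathcal L_{\rm test}=\mathbb E\,|z-y|^2 .$$

**Definition 1.** The *cost* $N_K(\varepsilon)$ is the least $N$ for which some learner has $\mathcal L_{\rm test}\le\varepsilon^2$ for all dynamics and emission maps satisfying Assumptions 2 and 3.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $n$ and $K$. They refer to all sufficiently small $\varepsilon$.

## 4 Results

### 4.1 Caps and the Cost of Interaction

A *cap* of $K$ is a set $C=\{k\in K:\langle\nu,k\rangle\ge b\}$, where $\nu$ is a unit vector and the hyperplane $\langle\nu,\cdot\rangle=b$ meets $K$. We call $\nu$ its *normal*. Its *base* is its intersection with the hyperplane, and its *height* is $\max_K\langle\nu,\cdot\rangle-b$.

**Definition 2.** The *sharpness* $h_K(\varepsilon)$ is the supremum of the heights of the caps of $K$ with diameter at most $\varepsilon$.

We always have $\varepsilon^2\lesssim h_K(\varepsilon)\le\varepsilon$ (Lemma 1). Balls and polytopes realize the two extreme orders.

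**Theorem 1.** *For every $n\ge2$ and every shape $K$,*
$$N_K(\varepsilon)\gtrsim\frac1{\varepsilon^{n-1}h_K(\varepsilon)} .$$
*For $n\in\{2,3\}$ and every shape $K$, this bound is attained:*
$$N_K(\varepsilon)\asymp\frac1{\varepsilon^{n-1}h_K(\varepsilon)} .$$

All proofs are in the Appendix. Every lower bound in this paper holds even if the learner has the following advantages:

- It knows that the dynamics is that of Sprites.
- It is told after each action whether contact occurred.
- It receives any prescribed finite number of observations labelled with their true states, whose object positions are independent, uniform and independent of $y$.

### 4.2 Locating the Object

The upper bound comes from a simple search. Choose a cap $C$ of small diameter, with normal $\nu$, and a short segment $I\subset\nu^\perp$. Cover $D$ by translates $c_i+I+C$, sorted by increasing $\langle\nu,c_i\rangle$. Starting from a distant home position, the agent traverses the segments $c_i+I$ in this order and returns home after each one. It stops when the observation at home has changed.

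The ordering forces the first contact to happen within the cap, so the stopping index determines the location. The number of actions is $O(1/\operatorname{vol}(C+I))$. This learner only tests observations for equality.

### 4.3 Why No Learner Does Better

An action along a segment $S$ tests whether $y\in S+K$. The positions that remain possible after several misses form the complement of a union of convex sets. This complement can have many spikes, and a learner might hope to cut them off one at a time, obtaining cells that are both small and thick.

To exclude this we use the *Macbeath region* of a point $k\in K$, centred at the origin:
$$M(k)=\{u:\ k+u\in K,\ k-u\in K\}.$$
Take any ordered family of translates $c_i+K$ and a small $\mu>0$. We prove that, apart from a set of volume $3n\mu$, every $y\in D$ first covered by $c_i+K$ has the whole set $y+\mu M(y-c_i)$ first covered by that same translate.

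Points at depth much greater than $h_K(\varepsilon)$ have Macbeath regions much longer than $\varepsilon$, so most of them cannot be located accurately. What remains of each tested set is a layer of thickness $O(h_K(\varepsilon))$. Such a layer has volume $O(\varepsilon^{n-1}h_K(\varepsilon))$ inside a ball of radius $\varepsilon$.

### 4.4 The Hardest Shapes

By Theorem 1, no shape in dimension two or three costs more than order $\varepsilon^{-(n+1)}$, which is the cost of the ball. This fails in higher dimensions.

**Theorem 2.** *For $n\ge3$, every shape satisfies $N_K(\varepsilon)\lesssim\varepsilon^{-(2n-2)}$. Conversely, if $m\ge3$ and $n\ge\binom{m+1}2-1$, then some shape $K\subset\mathbb R^n$ satisfies*
$$N_K(\varepsilon)\gtrsim\varepsilon^{-\left(n+\binom m2-1\right)} .$$
*In particular, for every $n\ge5$ some shape has exponent at least $\max\{n+2,\ 2n-\sqrt{8n}\}$.*

The example is the product of a cube with the set of positive semidefinite $m\times m$ matrices of trace one.

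## 5 Examples

**Corollary 3.** *The following hold in every dimension $n\ge2$.*

1. *If $K$ is a polytope, then $N_K(\varepsilon)\asymp\varepsilon^{-n}$.*
2. *If the agent or the object is a Euclidean ball of positive radius, then $N_K(\varepsilon)\asymp\varepsilon^{-(n+1)}$, whatever the other body is.*
3. *If $K$ is the unit $\ell_p$ ball with $1\le p\le2$, then $N_K(\varepsilon)\asymp\varepsilon^{-(n-1+p)}$.*

The experiments of [12] have planar positions. They use a diamond in Sprites and a ball in Soccer. For a point agent, these two shapes are the extremes of the planar theory:

| Object | Actions needed for accuracy $\varepsilon$ | Optimal $\mathcal L_{\rm test}$ after $N$ actions |
|---|---|---|
| Diamond | $\Theta(\varepsilon^{-2})$ | $\Theta(N^{-1})$ |
| $\ell_p$ disk, $1<p<2$ | $\Theta(\varepsilon^{-(1+p)})$ | $\Theta(N^{-2/(1+p)})$ |
| Disk | $\Theta(\varepsilon^{-3})$ | $\Theta(N^{-2/3})$ |

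These are worst-case rates for the shapes. They are not predictions for the particular renderers and simulators used in [12].

## 6 Conclusions and Future Work

We determined, up to constants, the cost of locating a known convex shape by contact in dimensions two and three, when observations are arbitrary. A learner can guarantee a smaller cost only by using further assumptions, such as quantitative regularity of the emission map or informative dynamics.

For $n\ge4$ we have sharp rates for the shapes in Corollary 3, but no formula covering all shapes. Theorem 2 shows that the formula of Theorem 1 does not extend to $n\ge5$. It remains open whether the ball is a hardest shape for $n=4$. Unknown orientations and non-convex bodies are also left open.

## 7 Appendix: Proofs of Theoretical Results

We write $h=h_K$. Segments may degenerate to points. Standard facts on convex bodies can be found in [8].

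### 7.1 Properties of the Sharpness

**Lemma 1.**

(a) *If $0<\varepsilon\le\Delta$, then $h(\varepsilon)\ge\frac1{16}(\varepsilon/\Delta)^2h(\Delta)$. In particular, $h(\varepsilon)\ge r\varepsilon^2/32$ for $\varepsilon\le2$.*

(b) *If $k\in K$, $\ell>0$ and $\operatorname{diam}M(k)\le\ell$, then $\operatorname{dist}(k,\partial K)\le h(2n\ell)$.*

*Proof.* (a) Let $C$ be a cap with normal $\nu$, height $H>0$ and diameter at most $\Delta$. Then $H\le\Delta$. Let $p$ maximize $\langle\nu,\cdot\rangle$ on $K$, and set
$$\kappa=\frac H{2\Delta^2},\qquad F(x)=\langle\nu,x-p\rangle+\kappa|x-p|^2 .$$
Let $q$ maximize $F$ on $C$, so that $F(q)\ge F(p)=0$. The vector $v=\nabla F(q)$ satisfies $|v|\le1+2\kappa\Delta\le2$. For $x\in C$,
$$\langle v,x-q\rangle=F(x)-F(q)-\kappa|x-q|^2\le-\kappa|x-q|^2. \tag{1}$$
On the base of $C$ we have $F\le-H/2$, and hence $\langle v,x-q\rangle\le-H/2$. In particular $v\neq0$.

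Put $\theta=\kappa\varepsilon^2/4\le H/8$ and $C'=\{x\in K:\langle v,x-q\rangle\ge-\theta\}$. This convex set contains $q$ and misses the base of $C$. It is therefore a cap contained in $C$. By (1), it lies in $B(q,\varepsilon/2)$. Its height is at least $\theta/|v|\ge H\varepsilon^2/(16\Delta^2)$, which proves the first claim. For the second, take $\Delta=2$ and note that $K$ itself is a cap of height at least $2r$.

(b) Translate so that $k=0$, and let $Z=\{x\in K:|x|=n\ell\}$. Suppose that $0\in\operatorname{conv}Z$. By Carathéodory's theorem, $0$ is a convex combination of points of $Z$ in which some point $x$ has weight $\alpha\in[\frac1{n+1},1)$. Then $-\frac\alpha{1-\alpha}x\in K$, so $\pm x/n\in K$. This gives $\operatorname{diam}M(0)\ge2\ell$, a contradiction.

Thus some unit vector $\nu$ satisfies $\langle\nu,x\rangle<0$ for all $x\in Z$. The cap $\{x\in K:\langle\nu,x\rangle\ge0\}$ is convex, contains $0$ and misses $Z$. It therefore lies in $n\ell B$. Its height is at least $\operatorname{dist}(0,\partial K)$. ∎

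### 7.2 From Learners to Ordered Coverings

Given segments $S_1,\dots,S_N$, define the *cells*
$$P_t=\big(D\cap(S_t+K)\big)\setminus\bigcup_{t'<t}(S_{t'}+K),\qquad P_0=D\setminus\bigcup_{t=1}^NP_t .$$

**Lemma 2.** *Suppose that a learner uses $N$ actions and has $\mathcal L_{\rm test}\le\varepsilon^2$ under the Sprites dynamics for every emission map. It may have the advantages listed after Theorem 1. Then there are segments $S_1,\dots,S_N$ and points $z_0,\dots,z_N$ such that*
$$\sum_{t=0}^N\operatorname{vol}\big(P_t\cap B(z_t,2\varepsilon)\big)\ge\frac23 . \tag{2}$$

*Proof.* Partition $D$ into $T^n$ congruent half-open cubes. Define a random bijection $\chi:D\to D$ as follows. Inside each small cube, apply an independent uniform shift modulo its side length. Then permute the small cubes uniformly at random. Take $\omega(x,y)=(x,\chi(y))$, padded with zeros.

Let $y_0$ be the initial position. Draw in advance the positions $y_1,\dots,y_N$ to be used at successive contacts. Let $y_{N+1},\dots,y_{N+q}$ be the object positions in the training set. All these points are independent and uniform. The run is determined by them, their *codes* $\chi(y_i)$, and auxiliary randomness such as the learner's coins. By Markov's inequality, $|z-y_0|\le2\varepsilon$ with probability at least $3/4$.

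Given any positions in distinct small cubes, the tuple of codes is uniform among tuples of points in distinct small cubes. This law does not depend on the positions. Two positions share a cube with probability at most $(N+q+1)^2/T^n$. Hence the joint law of positions and codes is within this total variation distance of a law under which the codes are independent of the positions. For large $T$, the success probability under the latter law is at least $2/3$. By Fubini's theorem, we can fix everything except $y_0$ while keeping success probability at least $2/3$.

Let $S_1,\dots,S_N$ be the segments the learner traverses when it keeps seeing the initial code and is never told of a contact. If $y_0\in P_t$ with $t\ge1$, the first contact occurs at step $t$. The rest of the run depends only on $t$ and the fixed data. The output is therefore a constant $z_t$ on $P_t$. It is likewise a constant $z_0$ on $P_0$. ∎

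### 7.3 Macbeath Regions Avoid Earlier Translates

Given points $c_1,\dots,c_q$, write
$$U_i=(c_i+K)\setminus\bigcup_{j<i}(c_j+K),\qquad U=\bigcup_iU_i .$$

**Lemma 3.** *Let $0<\mu<1/2$. There is a Borel set $G\subseteq U\cap D$ with $\operatorname{vol}((U\cap D)\setminus G)\le3n\mu$ such that*
$$y+\mu M(y-c_i)\subseteq U_i\qquad\text{for all $i$ and all }y\in G\cap U_i .$$

*Proof.* Put $\lambda=1+\mu$ and $W_i=(c_i+\lambda K)\setminus\bigcup_{j<i}(c_j+\lambda K)$. These sets are disjoint. They cover $U$, since $0\in K$. For $w=c_i+\lambda k\in W_i$, define $\psi(w)=c_i+k$.

Let $y=\psi(w)$ and $u\in M(k)$. Then $y+\mu u\in c_i+K$. If also $y+\mu u\in c_j+K$ for some $j<i$, then
$$w=(y+\mu u)+\mu(k-u)\in c_j+K+\mu K=c_j+\lambda K ,$$
which contradicts $w\in W_i$. Thus $y+\mu M(k)\subseteq U_i$.

In particular, $\psi$ maps $W_i$ into $U_i$. It is therefore injective and multiplies volumes by $\lambda^{-n}\ge1-n\mu$. It moves each point by at most $\mu$. Set $G=\psi(U\cap[\mu,1-\mu)^n)$. Then $G\subseteq U\cap D$ and
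$$\operatorname{vol}G\ \ge\ \operatorname{vol}\big(U\cap[\mu,1-\mu)^n\big)-n\mu\ \ge\ \operatorname{vol}(U\cap D)-3n\mu. \qquad∎$$

**Lemma 4.**

(a) *Let $0<\mu<1/2$ and $k,k'\in K$. If $k+\mu M(k)$ meets $k'+\mu M(k')$, then $k'\in k+4\mu M(k)$.*

(b) *If a convex body $T$ has diameter at least $\Delta$, then $\operatorname{vol}(T\cap B(z,\rho))\le\frac{2n\rho}\Delta\operatorname{vol}T$ for all $z$ and $\rho$.*

*Proof.* (a) Write $w=k'-k=\mu(u-u')$, with $u\in M(k)$ and $u'\in M(k')$. The two points
$$\frac{(k-u)+(k'+u')}2=k-\frac{1-\mu}{2\mu}w,\qquad\frac{(k+u)+(k'-u')}2=k+\frac{1+\mu}{2\mu}w$$
belong to $K$. By convexity, $k\pm w/(4\mu)\in K$.

(b) Let $A$ be the largest $(n-1)$-volume of a section of $T$ orthogonal to a diameter. The intersection with the ball has volume at most $2\rho A$. The convex hull of the largest section and the endpoints of the diameter lies in $T$ and has volume at least $A\Delta/n$. ∎

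The next proposition gives both of our lower bounds.

**Proposition 5.** *There is a constant $L$, depending only on $n$, with the following property. Let $\rho=2\varepsilon$ satisfy $\operatorname{vol}(\rho B)\le1/12$. Let $g:K\to[0,\infty)$ be continuous and concave, let $\eta>0$, and suppose that*
$$g(k)\ge\eta/2\quad\Longrightarrow\quad\operatorname{diam}M(k)\ge L\rho . \tag{3}$$
*Put $K_\eta=\{k\in K:g(k)\ge\eta\}$ and*
$$V=\sup_{S,z}\ \operatorname{vol}\Big(B(z,\rho)\cap\big((S+K)\setminus(S+K_\eta)\big)\Big),$$
*where $S$ ranges over segments and $z$ over points. Then every learner as in Lemma 2 satisfies $NV\ge1/3$.*

*Proof.* Set $\mu=1/(96n)$ and $L=16n8^n/\mu$. Take $S_t$ and $z_t$ from Lemma 2, and let
$$E=\bigcup_{t=1}^N\ P_t\cap B(z_t,\rho)\cap(S_t+K_\eta).$$
By (2), we have $2/3\le1/12+\operatorname{vol}E+NV$. It suffices to show that $\operatorname{vol}E\le1/4$.

*Step 1: replacing segments by points.* Draw $q$ independent uniform points from each $S_t$. List them as $c_1,c_2,\dots$, starting with the block from $S_1$, then the block from $S_2$, and so on.

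Fix $y\in E\cap P_t$ in the interior of $S_t+K$. This excludes only a null set. The interior equals $S_t+\operatorname{int}K$, so the segment $J=\{s\in S_t:y-s\in K\}$ has positive probability under the uniform law on $S_t$. Choose $s^*\in J$ with $g(y-s^*)\ge\eta$. Since $g$ is concave and nonnegative, $g(y-s)\ge\eta/2$ for every $s\in(s^*+J)/2$. This subsegment carries at least half of the probability of $J$.

No translate $c_i+K$ from an earlier block contains $y$. With probability tending to one as $q\to\infty$, some point of block $t$ falls in $J$. Given this event, the first such point is uniform in $J$. By Fatou's lemma and Fubini's theorem, we can fix $q$ and a realization of the points for which a set $E'\subseteq E$ with $\operatorname{vol}E'\ge\frac14\operatorname{vol}E$ has the following property:

> Every $y\in E'\cap P_t$ lies in a set $U_i$ whose index $i$ belongs to block $t$, and $g(y-c_i)\ge\eta/2$.

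After removing a null set, we may also assume that $y-c_i\in\operatorname{int}K$ for each such $y$.

*Step 2: packing Macbeath regions.* Take $G$ from Lemma 3 and put $F_i=E'\cap G\cap U_i$. If $i$ belongs to block $t$, then $F_i\subseteq B(z_t,\rho)$.

For each $i$, choose a maximal family of points $y_{ij}\in F_i$ such that the sets $y_{ij}+\mu M_{ij}$ are pairwise disjoint, where $M_{ij}=M(y_{ij}-c_i)$. The family is countable because these sets have nonempty interior. By maximality and Lemma 4(a), the sets $y_{ij}+4\mu M_{ij}$ cover $F_i$. By (3), each has diameter at least $4\mu L\rho$. Lemma 4(b) now gives
$$\operatorname{vol}F_i\le\frac{n4^n}{2\mu L}\sum_j\operatorname{vol}(\mu M_{ij}).$$

By Lemma 3, $y_{ij}+\mu M_{ij}\subseteq U_i$. These sets are therefore disjoint over all pairs $(i,j)$. Since $M_{ij}\subseteq B$, they lie in $[-\mu,1+\mu]^n$, and their total volume is at most $2^n$. Consequently,
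$$\operatorname{vol}E\le4\operatorname{vol}E'\le4\left(3n\mu+\frac{n8^n}{2\mu L}\right)=\frac18+\frac18 . \qquad∎$$

### 7.4 The Upper Bound

**Lemma 6.** *Let $0<\varepsilon\le1$. Let $C$ be a cap with normal $\nu$, height $H>0$ and diameter at most $\varepsilon$. Let $I\subset\nu^\perp$ be a segment of length at most $\varepsilon$. Then $N_K(6\varepsilon)\lesssim1/\operatorname{vol}(C+I)$.*

*Proof.* By John's theorem [6], a convex body contains an ellipsoid whose concentric $n$-fold dilate contains the body. Hence $C+I$ contains a parallelepiped of comparable volume. Tile space by translates of this parallelepiped and keep the tiles that meet $D$. This gives a cover of $D$ by $O(1/\operatorname{vol}(C+I))$ sets $c_i+I+C$, each of which meets $D$. Sort them by increasing $\langle\nu,c_i\rangle$. Every segment $c_i+I$ lies in $(\sqrt n+2)B\subseteq2nB$.

The learner acts as follows.

1. Move to the home position $p=-10n\,\nu$ along two chords of the sphere of radius $10n$, each subtending at most a right angle. Record the observation.
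2. For $i=1,2,\dots$, move to one endpoint of $c_i+I$, then to the other endpoint, and then back to $p$.
3. The first time the observation at $p$ differs from the recorded one, output any point of $c_i+I+C$.

Contact requires the agent to be in $D-K\subseteq(\sqrt n+1)B$, so none occurs in the first stage. By Assumptions 2 and 3, the learner almost surely stops in the loop $i$ of the first contact. Choose $j$ with $y\in c_j+I+C$. Loop $j$ would touch the undisturbed object, so $i\le j$.

Let $s$ be a point of loop $i$ with $y-s\in K$, and let $b=\max_K\langle\nu,\cdot\rangle$. Then
$$b\ \ge\ \langle\nu,y-s\rangle\ =\ \langle\nu,y-c_j\rangle+\langle\nu,c_j-s\rangle\ \ge\ b-H+\langle\nu,c_i-s\rangle .$$
Every point $s$ of loop $i$ satisfies $\langle\nu,c_i-s\rangle\ge0$. It follows that $y-s\in C$ and $\langle\nu,c_i-s\rangle\le H$.

The directions from $p$ to the points of $c_i+I$ make an angle with $\nu$ whose cosine is at least $8n/(12n)>1/2$. Hence $s$ is within $2H$ of $c_i+I$. Thus $y\in c_i+I+C+2HB$. This set contains the output and has diameter at most $6\varepsilon$. ∎

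**Lemma 7.** *If $n=2$, then $N_K(\varepsilon)\lesssim1/(\varepsilon h(\varepsilon))$. If $n\ge3$, then $N_K(\varepsilon)\lesssim1/(\varepsilon^2h(\varepsilon)^{n-2})$.*

*Proof.* Choose a cap $C$ with normal $\nu$, diameter at most $\varepsilon$ and height $H\ge h(\varepsilon)/2$. If $n=2$, take $I\subset\nu^\perp$ of length $\varepsilon$. Then $C+I$ contains a parallelogram of area $\varepsilon H$.

Now let $n\ge3$, and let $p$ maximize $\langle\nu,\cdot\rangle$ on $K$. For $0<H'<H''$, the cap of height $H'$ contains the image of the cap of height $H''$ under the homothety with centre $p$ and ratio $H'/H''$. The diameter is therefore a continuous function of the positive height. For $\varepsilon<2r$, we may thus increase $H$ until $C$ has diameter exactly $\varepsilon$.

Then $C$ contains a segment $J$ of length $\varepsilon$. It also contains $p+\frac H2(K-p)$, and hence a ball $B'$ of radius $rH/2$. Choose $I\subset\nu^\perp$ of length $\varepsilon$ and orthogonal to $J$. Then
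$$C+I\supseteq\tfrac12J+\tfrac12B'+I,$$
so $\operatorname{vol}(C+I)\gtrsim\varepsilon^2H^{n-2}$.

In both cases, apply Lemma 6, replace $\varepsilon$ by $\varepsilon/6$, and use Lemma 1(a). ∎

### 7.5 Proof of Theorem 1

The upper bounds for $n=2,3$ are given by Lemma 7.

For the lower bound, apply Proposition 5 with the concave function $g(k)=\operatorname{dist}(k,\partial K)$ and with $\eta=3h(2nL\rho)$. Lemma 1(b) gives (3), and Lemma 1(a) gives $0<\eta\lesssim h(\varepsilon)$.

For small $\varepsilon$ we have $\eta<r$. Then $(1-\eta/r)K+\eta B\subseteq K$, so $(1-\eta/r)K\subseteq K_\eta$. For any segment $S$, the convex set $A=S+K_\eta$ therefore satisfies
$$S+K\subseteq A+(\eta/r)B .$$
For each $u>0$, the set $\partial(A+uB)\cap B(z,\rho)$ is part of the boundary of a convex subset of $B(z,\rho)$. Its area is at most the area of the sphere of radius $\rho$. The coarea formula for the distance to $A$ yields
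$$V\le\frac\eta r\,n\operatorname{vol}(B)\,\rho^{n-1}\lesssim\varepsilon^{n-1}h(\varepsilon).$$
Proposition 5 completes the proof. ∎

### 7.6 Proof of Theorem 2

The upper bound follows from Lemma 7 and $h(\varepsilon)\gtrsim\varepsilon^2$.

For the lower bound we use the following covering estimate [13, Chapter 5]. If $A\subseteq\mathbb R^n$ is semialgebraic of dimension at most $e$, and $0<\eta\le R$, then the intersection of $A$ with a ball of radius $R$ is covered by at most $c(R/\eta)^e$ balls of radius $\eta$. The constant $c$ depends only on $n$ and on the number and degrees of the polynomials defining $A$.

Let $\Sigma$ be the set of real symmetric positive semidefinite $m\times m$ matrices of trace one, with the Frobenius metric. Its dimension is $n_0=\binom{m+1}2-1$. Put $j=n-n_0$ and
$$K=\sigma\big((\Sigma-\mathrm{Id}/m)\times[-1,1]^j\big)\subset\mathbb R^n,$$
where $\sigma\in(0,1]$ is small enough that $K\subseteq B$. The origin is an interior point of $K$.

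Consider $k=\sigma(X-\mathrm{Id}/m,w)\in K$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $X$, with orthonormal eigenvectors $v_1,\dots,v_m$. Define $g(k)=1-\lambda_1$. This function is continuous, concave and nonnegative. Both matrices
$$X\pm\sqrt{\lambda_1\lambda_2}\,(v_1v_2^\top+v_2v_1^\top)$$
belong to $\Sigma$. Since $\lambda_1\ge1/m$ and $\lambda_2\ge g(k)/m$, we obtain
$$\operatorname{diam}M(k)\ge\sigma\sqrt{g(k)}/m .$$
Thus (3) holds with $\eta=2(mL\rho/\sigma)^2\asymp\varepsilon^2$.

Next, $|X-v_1v_1^\top|\le2g(k)$. For any segment $S$, the set $(S+K)\setminus(S+K_\eta)$ therefore lies within distance $2\eta$ of
$$A=S+\sigma\big(\{vv^\top-\mathrm{Id}/m:\ |v|=1\}\times[-1,1]^j\big).$$
This set is semialgebraic of dimension at most $1+(m-1)+j=m+j$. By quantifier elimination, the number and degrees of its defining polynomials are bounded independently of $S$.

For small $\varepsilon$ we have $2\eta\le\rho$. Cover $A\cap B(z,2\rho)$ by balls of radius $\eta$ and triple their radii. This gives
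$$V\lesssim(\rho/\eta)^{m+j}\eta^n\asymp\varepsilon^{2n-m-j}.$$
Since $2n-m-j=n+\binom m2-1$, Proposition 5 proves the stated bound.

Finally, let $n\ge5$. The choice $m=3$ gives the exponent $n+2$. The largest admissible $m$ gives an exponent at least as large. It satisfies $j\le m\le\sqrt{2n}$, so this exponent is also at least $2n-\sqrt{8n}$. ∎

### 7.7 Proof of Corollary 3

*Part 1.* The lower bound follows from Theorem 1 and $h(\varepsilon)\le\varepsilon$. For the upper bound, fix a normal that exposes a vertex. Small caps with this normal are homothetic to each other. Hence one of them has diameter $\varepsilon$ and volume $\gtrsim\varepsilon^n$. Apply Lemma 6 with $I=\{0\}$. This also settles the case $p=1$ of part 3.

*Parts 2 and 3.* Set $p=2$ in part 2, and assume $p>1$ in part 3. We claim that every cap of sufficiently small height $H$ contains an $(n-1)$-dimensional disk of radius $\gtrsim H^{1/p}$ orthogonal to its normal $\nu$.

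In part 2, $K=K'+r'B$ for some compact convex $K'$ and some $r'>0$. For $H\le r'$, the cap contains a cap of height $H$ of a ball of radius $r'$. The base of the latter has radius at least $\sqrt{r'H}$.

In part 3, the function $f(x)=\sum_i|x_i|^p$ has a $(p-1)$-Hölder gradient. Thus, for a constant $c$,
$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+c|v|^p .$$
Let $a$ maximize $\langle\nu,\cdot\rangle$ on $K$, and put $x=(1-H)a$. Since $\langle\nu,a\rangle\le1$, the point $x$ lies in the cap. Moreover, $f(x)\le1-H$ and $\nabla f(x)$ is parallel to $\nu$. Hence $x+v$ lies in the cap whenever $v\perp\nu$ and $c|v|^p\le H$. This proves the claim.

The claim implies $h(\varepsilon)\lesssim\varepsilon^p$, so Theorem 1 gives both lower bounds.

Conversely, $h(\varepsilon)\gtrsim\varepsilon^p$. In part 2 this is Lemma 1(a). In part 3 it holds because the cap $\{x\in K:x_1\ge1-H\}$ has diameter $O(H^{1/p})$. Choose a cap of diameter at most $\varepsilon$ and height $H\gtrsim\varepsilon^p$. By the claim and convexity, its volume is
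$$\gtrsim H\cdot H^{(n-1)/p}\gtrsim\varepsilon^{n-1+p}.$$
Lemma 6 with $I=\{0\}$ gives the matching upper bounds. ∎
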